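\documentclass[12pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title[A short proof of a martingale Berry-Esseen bound]{A Short Proof of the
Kojevnikov-Song Berry-Esseen Bound for Vector-valued Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kojevnikov and Song bounded the Kolmogorov distance, conditional on an initial
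$\sigma$-field $\F_0$, between a sum of martingale differences in $\R^d$ and a
Gaussian vector with the same conditional covariance. Their theorem assumes that,
given $\F_0$, the increments have finite third moments and non-singular covariance
matrices. We give a short, self-contained proof of the full theorem. It uses
Lindeberg's method with a bounded perturbation, so no smoothing inequality is
needed. The dependence on $d$ is controlled by two estimates for derivatives of
distribution functions, each proved by summing over disjoint events.

\medskip
\noindent\textsc{Keywords.} Berry-Esseen bound; Lindeberg's method; Nazarov's
inequality; Vector-valued martingale
\end{abstract}

\maketitle

\section{Introduction}

Let $\F_0\subset\F_1\subset\dots\subset\F_n$ be a filtration on a probability
space, where $\F_0$ may be non-trivial, and write $\PP_0$ and $\E_0$ for
conditional probability and expectation given $\F_0$. Consider adapted random
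vectors $X_1,\dots,X_n$ in $\R^d$, $d\ge1$, such that
\begin{equation}\label{eq:setting}
  \E[X_i\mid\F_{i-1}]=0\quad\text{and}\quad \E_0\norm{X_i}^3<\infty
  \quad\text{a.s.},\qquad 1\le i\le n.
\end{equation}
Here $\norm{\cdot}$ is the largest absolute entry of a vector or a matrix. With
$\Sigma_i:=\E_0[X_iX_i^\top]$, the sum $S:=\sum_{i=1}^nX_i$ has conditional
covariance $V:=\sum_{i=1}^n\Sigma_i$. We compare it with a vector $T$ whose law
given $\F_0$ is $\mathcal N(0,V)$, in the distance
\[
  d_K(S,T\mid\F_0):=\sup_{r\in\R^d}\bigl|\PP_0(S\le r)-\PP_0(T\le r)\bigr|.
\]
Inequalities between vectors are coordinatewise, and the probabilities are computed
from regular conditional distributions.

\citet[Theorem 3.1]{KS22} bounded this distance whenever all the $\Sigma_i$ are
non-singular. When the matrices $\E[X_iX_i^\top\mid\F_{i-1}]$ are
$\F_0$-measurable, their bound is at most a constant times
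$\gamma^{1/2}[\ln(ed)]^{5/4}n^{-1/4}$, where $\gamma$ is a normalized moment
defined in Section~\ref{sec:main}. In general it has a second term, which measures
the fluctuation of these matrices. The purpose of this note is to prove the same
bound, with both terms and under the same assumptions, by a simpler argument
(Theorem~\ref{thm:main}).

For $d=1$, with constant conditional variances and bounded third moments, the rate
$n^{-1/4}$ is due to \citet{Grams72}, and \citet{Bolthausen82} showed that it
cannot be improved. For independent vectors, bounds that are polylogarithmic in $d$
were obtained by \citet{CCK13}, \citet{Lopes20} and \citet{KR20}, among others. For
martingales, \citet{WLKR26} have since treated the case in which the sum of the
conditional covariances is deterministic, using essentially the same Gaussian tools
as Kojevnikov and Song. By a much longer argument, \citet{SS26} find the optimal
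worst-case rates in that case for several classes of increments, and they allow
singular covariances.

The proof of Kojevnikov and Song perturbs $S$ by a Gaussian vector and imports two
results. One is a bound on the derivatives of the standard Gaussian distribution
function on $\R^d$ \citep[Lemma 2.3]{FK21}, which goes back to \citet{Bentkus90}
and \citet{AHT98}. The other is the smoothing inequality that removes the
perturbation \citep[Lemma 1]{KR20}. It rests in turn on a variant of an inequality
of \citet{BR76} and on the anti-concentration inequality of \citet{Nazarov03}.

We import neither result. Lemma~\ref{lem:product} obtains the derivative bound in a
few lines, by splitting the sample space according to which coordinates exceed
their thresholds. This argument does not need Gaussian coordinates, so it also
applies to a suitable \emph{bounded} perturbation. A bounded perturbation is
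removed by an inclusion of events, and the smoothing inequality drops out of the
proof. Nazarov's inequality is still needed, and it follows in a few lines from the
same device.

Several ingredients are borrowed. The Lindeberg replacement, in which the remaining
Gaussian summands supply extra smoothness, is that of \citet{Bolthausen82} and
\citet{KS22}, and our smoothing scale corresponds to the one in the latter paper.
Attaching disjoint exterior regions to the facets of a polyhedron is Nazarov's idea
\citep[see][]{CCK17}, and \citet{FKLZ23} developed it for higher Gaussian
derivatives. Smoothing with a compactly supported kernel is classical. Our
contribution is the short form that the disjointness argument takes for general
product densities, and its use with a bounded kernel that loses nothing in $d$.

\section{Preliminary Results}\label{sec:prelim}

Throughout, $C$ is a universal constant that may change from line to line, $\phi$
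is the standard normal density, $\one:=(1,\dots,1)^\top$, and
\[
  L:=1\vee\ln d,\qquad p:=4L.
\]
Since $p>3$ and $d^{1/p}\le e^{1/4}$, any non-negative random variables
$W_1,\dots,W_d$ satisfy
\begin{equation}\label{eq:max}
  \Bigl(\E\max_jW_j^3\Bigr)^{1/3}\le\Bigl(\sum_j\E W_j^p\Bigr)^{1/p}
  \le e^{1/4}\max_j\bigl(\E W_j^p\bigr)^{1/p}.
\end{equation}
The $p$th absolute moment of a standard normal variable is at most $p^{p/2}$.
Hence, for a centered Gaussian vector $\xi$ in $\R^d$ whose coordinates have
variances at most $s^2$,
\begin{equation}\label{eq:gauss}
  \bigl(\E\norm{\xi}^3\bigr)^{1/3}\le 3s\sqrt L.
\end{equation}

We write $F_\xi(x):=\PP(\xi\le x)$ for the distribution function of a random vector
$\xi$, and measure smoothness by
\[
  D_k(F):=\sup_{x\in\R^d}\sum_{j_1,\dots,j_k=1}^d
  \bigl|\partial_{j_1}\cdots\partial_{j_k}F(x)\bigr|.
\]

\begin{lemma}\label{lem:product}
Let $\xi_1,\dots,\xi_d$ be i.i.d.\ with a density $f\in C^3(\R)$. Suppose that
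$|f^{(m)}|\le w^mf$ for $m=1,2,3$, where $w\ge0$ is a Borel function with
$\E w(\xi_1)^3<\infty$. Then
\[
  D_k(F_\xi)\le 6\,\E\max_jw(\xi_j)^k,\qquad k=1,2,3.
\]
\end{lemma}

\begin{proof}
For $m=1,2,3$, both $f^{(m-1)}$ and $f^{(m)}$ are integrable. So $f^{(m-1)}$
vanishes at infinity, and
\[
  |f^{(m-1)}(t)|\le\int_t^\infty|f^{(m)}(s)|\,ds
  \le\E\bigl[w(\xi_1)^m1\{\xi_1>t\}\bigr].
\]
Fix $x$ and let $N:=\{j:\xi_j>x_j\}$. Given a tuple $(j_1,\dots,j_k)$, let $J$ be
the set of its entries and $m_j$ the multiplicity of $j\in J$. By independence,
\[
  \bigl|\partial_{j_1}\cdots\partial_{j_k}F_\xi(x)\bigr|
  =\prod_{j\in J}|f^{(m_j-1)}(x_j)|\prod_{j\notin J}\PP(\xi_j\le x_j)
  \le\E\Bigl[1\{N=J\}\max_jw(\xi_j)^k\Bigr].
\]
Now sum over the tuples. Each set $J$ arises from at most six of them, and the
events $\{N=J\}$ are disjoint.
\end{proof}

We apply the lemma to two vectors. The first is $\eta\sim\mathcal N(0,I_d)$. The
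second, $\zeta$, has i.i.d.\ coordinates with density $c(1-s^2)^p$ on $(-1,1)$,
where $c$ is the normalizing constant. In particular, $\norm{\zeta}\le1$.

\begin{corollary}\label{cor:kernels}
Let $t>0$, and let $W$ be a random vector independent of $\eta$ and $\zeta$. Then
$F_{t\eta+W}$ and $F_{t\zeta+W}$ are of class $C^3$, and for $k=1,2,3$,
\[
  D_k(F_{t\eta+W})\le C\bigl(\sqrt L/t\bigr)^k
  \qquad\text{and}\qquad
  D_k(F_{t\zeta+W})\le C(L/t)^k.
\]
\end{corollary}

\begin{proof}
For $\xi=\eta$ or $\xi=\zeta$ we have $F_{t\xi+W}(x)=\E F_\xi((x-W)/t)$. Bounded
derivatives pass through this expectation, so we may take $t=1$ and $W=0$.

For $\eta$, the ratios $|\phi^{(m)}(s)|/\phi(s)$, $m=1,2,3$, are $|s|$, $|s^2-1|$
and $|s^3-3s|$. Apply Lemma~\ref{lem:product} with $w(s)=1+|s|$, and then
\eqref{eq:gauss}.

For $\zeta$, the density is $C^3$ on $\R$ because $p>3$. Leibniz's rule for
$(1-s)^p(1+s)^p$ shows that Lemma~\ref{lem:product} applies with
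\[
  w(s)=\frac p{1-s}+\frac p{1+s}=\frac{2p}{1-s^2}\quad\text{for }|s|<1,
\]
and $w=0$ elsewhere. Since $1/c\ge\int_{-1}^1(1-|s|)^p\,ds=2/(p+1)$, we have
$\E w(\zeta_1)^p=2c(2p)^p\le(p+1)(2p)^p\le(4p)^p$. Now use \eqref{eq:max}.
\end{proof}

The last ingredient is Nazarov's inequality. The proof below is his argument in
probabilistic notation. The bound by the expected maximum, which appears in its
last step, is also known; see \citet{BFS24} and \citet[Theorem 1]{CK26}.

\begin{lemma}\label{lem:nazarov}
Let $\xi$ be a centered Gaussian vector in $\R^d$ with a non-singular covariance
matrix, whose diagonal entries are at least $s^2$ for some $s>0$. Then for all
$r\in\R^d$ and $t\ge0$,
\[
  F_\xi(r+t\one)-F_\xi(r)\le 3t\sqrt L/s.
\]
\end{lemma}

\begin{proof}
It suffices to show that $\sum_j\partial_jF_\xi\le3\sqrt L/s$. These derivatives
are non-negative, so after rescaling the coordinates we may assume that $s$ and all
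the variances equal one. Let $\rho_{jk}:=\E\xi_j\xi_k$, which is less than one for
$j\ne k$. Fix $x$ and put
\[
  B_j:=\{\xi_k-x_k\le\rho_{jk}(\xi_j-x_j)\text{ for all }k\ne j\}.
\]
This event depends only on the residuals $\xi_k-\rho_{jk}\xi_j$, so it is
independent of $\xi_j$. Given $\xi_j=x_j$, it says that $\xi_k\le x_k$ for all
$k\ne j$. As $\phi(x_j)=\E[\xi_j1\{\xi_j>x_j\}]$, it follows that
\[
  \partial_jF_\xi(x)=\phi(x_j)\PP(B_j)
  =\E\bigl[\xi_j\,1_{B_j\cap\{\xi_j>x_j\}}\bigr].
\]
On $B_j\cap\{\xi_j>x_j\}$, the index $j$ is the unique maximizer of
$k\mapsto\xi_k-x_k$. These events are therefore disjoint, and
$\sum_j\partial_jF_\xi(x)\le\E\norm{\xi}\le3\sqrt L$ by \eqref{eq:gauss}.
\end{proof}

\section{Main Results}\label{sec:main}

The bound is expressed through the following $\F_0$-measurable quantities of
\citet{KS22}:
\begin{gather*}
  \ul^2:=\min_i\lambda_{\min}(\Sigma_i),\qquad
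  \us^2:=\min_jV_{jj},\qquad
  \bar\sigma_i^2:=\max_j[\Sigma_i]_{jj},\\
  \gamma_s:=\ul^{-s}\max_i\bigl(\E_0\norm{X_i}^s+\bar\sigma_i^sL^{s/2}\bigr),
  \qquad\gamma:=\gamma_1+\gamma_3,\\
  \beta:=\ul^{-2}\max_i\E_0\bigl\lVert\E[X_iX_i^\top\mid\F_{i-1}]-\Sigma_i
  \bigr\rVert_\infty,
\end{gather*}
where $\lambda_{\min}$ denotes the smallest eigenvalue. When $\ul>0$, we have
$\us\ge\sqrt n\,\ul$ and $\gamma\ge\gamma_3\ge1$.

Enlarging the probability space if necessary, take the vector $\zeta$ of
Section~\ref{sec:prelim} and $Z_1,\dots,Z_n\sim\mathcal N(0,I_d)$ so that
$\zeta,Z_1,\dots,Z_n$ and $\F_n$ are independent. Put $Y_i:=\Sigma_i^{1/2}Z_i$.
Only the conditional law of $T$ matters, so we may take $T=\sum_{i=1}^nY_i$. The
Taylor terms below are integrable on each $\F_0$-event on which $\ul$, $1/\ul$ and
$\gamma$ are bounded. Countably many such events cover $\{\ul>0\}$ up to a null
set, so the usual rules for conditional expectations apply.

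\begin{lemma}\label{lem:lindeberg}
Assume \eqref{eq:setting} and $\ul>0$ a.s. Let $a\in[1,\infty)$ and $r\in\R^d$ be
$\F_0$-measurable, and put $\delta:=\ul\sqrt{aL}$. Then
\begin{equation}\label{eq:lindeberg}
  \bigl|\PP_0(S+\delta\zeta\le r)-\PP_0(T+\delta\zeta\le r)\bigr|
  \le\frac{CL^{3/2}\gamma}{\sqrt a}+CL\beta\ln\Bigl(1+\frac na\Bigr)
  \quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Let $G_i$ be the distribution function of $\delta\zeta+Y_{i+1}+\dots+Y_n$ with
$\delta$ and $\Sigma_{i+1},\dots,\Sigma_n$ held fixed. It is an $\F_0$-measurable
random function. Put $x_i:=r-X_1-\dots-X_{i-1}$. Replacing the $X_i$ by the $Y_i$
one at a time gives
\begin{equation}\label{eq:telescope}
  \PP_0(S+\delta\zeta\le r)-\PP_0(T+\delta\zeta\le r)
  =\sum_{i=1}^n\E_0\bigl[G_i(x_i-X_i)-G_i(x_i-Y_i)\bigr].
\end{equation}

Given $\F_0$, the vector $Y_{i+1}+\dots+Y_n$ has covariance at least
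$(n-i)\ul^2I_d$, so it is distributed as $\ul\sqrt{n-i}\,\eta$ plus an independent
Gaussian vector. Apply Corollary~\ref{cor:kernels} to the summand
$\ul\sqrt{n-i}\,\eta$ if $n-i>a$, and to the summand $\delta\zeta$ otherwise. Since
$a+n-i+1\le3\max\{a,n-i\}$, in both cases
\begin{equation}\label{eq:smooth}
  D_k(G_i)\le C\,\ul^{-k}\Bigl(\frac L{a+n-i+1}\Bigr)^{k/2},\qquad k=1,2,3.
\end{equation}

Expand $G_i$ to second order about $x_i$ and condition on $\F_{i-1}$. The
coefficients are $\F_{i-1}$-measurable, and both $X_i$ and $Y_i$ have conditional
mean zero, so the linear terms vanish. The quadratic terms leave
\[
  \tfrac12\operatorname{tr}\Bigl(\nabla^2G_i(x_i)
  \bigl(\E[X_iX_i^\top\mid\F_{i-1}]-\Sigma_i\bigr)\Bigr).
\]
Thus the $i$th summand in \eqref{eq:telescope} has absolute value at most
\[
  \tfrac12D_2(G_i)\,\ul^2\beta
  +\tfrac16D_3(G_i)\,\E_0\bigl[\norm{X_i}^3+\norm{Y_i}^3\bigr],
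\]
and the last expectation is at most $27\ul^3\gamma$ by \eqref{eq:gauss}. By
\eqref{eq:smooth} with $m=n-i+1$, the left side of \eqref{eq:lindeberg} is
therefore at most
\[
  C\sum_{m=1}^n\Bigl(\frac{L\beta}{a+m}+\frac{L^{3/2}\gamma}{(a+m)^{3/2}}\Bigr)
  \le C\int_a^{a+n}\Bigl(\frac{L\beta}{u}+\frac{L^{3/2}\gamma}{u^{3/2}}\Bigr)du,
\]
which gives the claim.
\end{proof}

\begin{theorem}[Kojevnikov and Song]\label{thm:main}
Assume \eqref{eq:setting} and $\ul>0$ a.s. Then, for a universal constant $C$,
\[
  d_K(S,T\mid\F_0)\le CL^{5/4}\bigl(\gamma\ul/\us\bigr)^{1/2}
  +CL\beta\ln\Bigl(1+\frac{n\ul/\us}{L^{1/2}\gamma}\Bigr)\quad\text{a.s.},
\]
where $L=1\vee\ln d$.
\end{theorem}

\begin{proof}
Take $a:=L^{1/2}\gamma\us/\ul\ge1$ in Lemma~\ref{lem:lindeberg}, and let $\Delta$
be the right side of \eqref{eq:lindeberg}. Because $\norm{\zeta}\le1$, for each
fixed $r\in\R^d$ we have, a.s.,
\begin{align*}
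  \PP_0(S\le r)&\le\PP_0(S+\delta\zeta\le r+\delta\one)\\
  &\le\PP_0(T+\delta\zeta\le r+\delta\one)+\Delta
  \le\PP_0(T\le r+2\delta\one)+\Delta.
\end{align*}
Using $r-\delta\one$ instead gives
$\PP_0(S\le r)\ge\PP_0(T\le r-2\delta\one)-\Delta$. The matrix $V$ is non-singular,
so Lemma~\ref{lem:nazarov} applies to the conditional law of $T$ and yields
\[
  \bigl|\PP_0(S\le r)-\PP_0(T\le r)\bigr|\le\Delta+6\delta\sqrt L/\us
  \quad\text{a.s.}
\]
Outside a single null set this holds for all rational $r$, and hence for all $r$ by
right continuity. It remains to note that
\[
  \frac{L^{3/2}\gamma}{\sqrt a}=\frac{\delta\sqrt L}{\us}
  =L^{5/4}\bigl(\gamma\ul/\us\bigr)^{1/2}
  \qquad\text{and}\qquad
  \frac na=\frac{n\ul/\us}{L^{1/2}\gamma}.\qedhere
\]
\end{proof}

\begin{remark}
(1) When every $\E[X_iX_i^\top\mid\F_{i-1}]$ is $\F_0$-measurable, $\beta$
vanishes. The inequality $\us\ge\sqrt n\,\ul$ then gives the bound
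$C\gamma^{1/2}L^{5/4}n^{-1/4}$ quoted in the introduction.

\smallskip\noindent
(2) \citet{KS22} perturb $S$ by $\epsilon\eta$ with
$\epsilon=L^{1/4}(\ul\,\us\gamma)^{1/2}$, and our $\delta$ equals
$\epsilon\sqrt L$. Corollary~\ref{cor:kernels} gives the same derivative bounds for
$\delta\zeta$ as for $\epsilon\eta$, which is why no exponent is lost. However,
$\norm{\epsilon\eta}$ is only typically of order $\delta$, whereas
$\norm{\delta\zeta}\le\delta$ always. There is thus no tail event for a smoothing
inequality to absorb.

\smallskip\noindent
(3) The quantity $\gamma_1$ enters the original proof through a separate treatment
of the last increment. Here all $n$ increments are handled alike, and the argument
works unchanged with $\gamma_3$ in place of $\gamma$.
\end{remark}

\end{document}
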